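\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\polylog}{\mathrm{polylog}}

\begin{document}

\title{On Games in Which Size-Bounded Players\\ Lose to Much Smaller Ones}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Halpern, Pass, and Reichman showed that players with a fixed computational budget may have no approximate Nash equilibrium. Their example turns on the single step needed to toss a coin. We determine how badly equilibrium can fail when the budget is circuit size. We construct a sequence of symmetric two-stage zero-sum games $G_n$, with moves of length $\poly(n)$, in which for every $S\le 2^{n/5}$, every randomized strategy of size $S$ loses with probability $1-O(1/n)$ to a deterministic strategy of size $\sqrt S\cdot\poly(n)$. The result is unconditional with computable payoffs. The payoffs can be made polynomial-time relative to a random oracle, or under an incompressibility assumption. The exponent $1/2$ is optimal: it matches the quadratic cost of the Lipton--Young minimax theorem for circuits. Assuming only that some NP search problem needs circuits of size $2^{\alpha m}$ on $m$-bit instances in the worst case, we obtain exponent $1/(1+\delta)$ for every $0<\delta<\alpha$ and infinitely many $S$, in three-stage games whose rules are a circuit of size $\polylog(S)$. For one-stage Bayesian games with $p$-bit actions, the largest possible ratio between the two sizes is $\Theta(p)$.
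\end{abstract}

\section{Introduction}

Competition between programs is often pictured as an arms race, in which a program stays on top until a more expensive one is built. This picture suggests two remedies. A firm might protect itself by outspending its rivals by a wide margin, and a regulator might stabilize the competition by capping what anyone can spend. We ask how wide the margin must be, and how unstable a capped competition can remain.

Our starting point is the work of Halpern, Pass, and Reichman \cite{HPR,HPR19}, who gave two examples of games without approximate equilibrium. The first, built from exponentially hard one-way functions, is an arms race: every polynomial-time strategy is beaten by one that runs longer. In the second, both players are limited to $T$ steps. They play matching pennies, and a bonus goes to whoever has more steps left, so a player who tosses a coin is beaten by one who does not. (Costly randomization destroys equilibrium in a similar way in \cite{HP}.) This second example is delicate. It disappears if deviations must be a few steps shorter than the strategies they replace.

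We show that non-existence under a fixed budget can be very robust. We measure a strategy by its circuit size, which accounts for both the work it does and the data it stores. We say that a game has an \emph{upset} if every strategy of size $S$, for either player, is almost always beaten by some strategy of a much smaller size $s$. An upset rules out approximate equilibrium for all pairs of budgets between $s$ and $S$.

There is a known limit on upsets. By the sampling theorem of Lipton and Young \cite{LY} and Alth\"ofer \cite{Alt}, a mixture of $O(s\log s)$ circuits of size $s$ is nearly optimal against all circuits of size $s$. Hence $S=O(s^2\log s)$. Our main result (Theorem~\ref{thm:main}) is that one sequence of symmetric two-stage games $G_n$, with short moves, attains this limit up to $\poly(n)$ factors for all $S\le 2^{n/5}$ at once. These games also have a threshold for the existence of equilibrium. Take budgets $S_1\le S_2$ with $S_1\le 2^{n/10}$. There is no $0.99$-equilibrium if $S_2\le S_1^2/\poly(n)$, and there is an $O(1/n)$-equilibrium if $S_2\ge S_1^2\cdot\poly(n)$. No assumption is needed if payoffs only have to be computable. They are computable in polynomial time relative to a random oracle, or if P contains a family of sets that is incompressible in the sense of Definition~\ref{def:inc}.

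The idea is to make unpredictability expensive. A player picks a hideout and demonstrates that he has stored many puzzle solutions belonging to it. A player of size $S$ can stock only about $\sqrt S$ hideouts with $\sqrt S$ solutions each. His opponent memorizes their names and stocks a single hideout of her own. He is then either recognized or outdone.

We next show that polynomial upsets follow from a worst-case assumption, with no oracle (Theorem~\ref{thm:worst}). Suppose that some NP search problem needs circuits of size $2^{\alpha m}$ on $m$-bit instances, and let $0<\delta<\alpha$. Then for infinitely many $S$ there is a three-stage game with $s=S^{1/(1+\delta)}\polylog(S)$ whose rules are a circuit of size $\polylog(S)$. The one-way function assumed in \cite{HPR}, if secure against circuits, already gives $s\le S^{0.99}$. Finally, we show that with short moves a second stage is essential. In one-stage Bayesian games with $p$-bit actions, the ratio $S/s$ is $O(p)$, and this is tight (Theorem~\ref{thm:one}).

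The quadratic cost of implementing a mixed strategy also appears in the equilibrium theorem of Arora et al.\ \cite{AGLMZ} for generative adversarial networks. Our results show that no argument valid for all games can avoid this cost, though they say nothing about that particular game. The closest lower bound we know is due to Blanc, Hayderi, Koch, and Tan \cite{BHKT}. They show by counting that the loss of circuit size in Impagliazzo's hard-core theorem \cite{Imp}, another consequence of the minimax theorem, is necessary. That loss is a function of the error parameter. Ours is a power of the size itself, and it occurs at constant error. Our incompressible sets are a variant of those of Bitansky and Lin \cite{BL}, which build on the keyless hash functions of Bitansky, Kalai, and Paneth \cite{BKP}. We credit other standard tools where we use them.

\section{Preliminaries}

All our games are finite, two-player, and zero-sum, with payoffs in $[-1,1]$. A game has a constant number of \emph{stages}. In each stage, each player receives a private signal that depends on chance and on earlier moves, and the players then move simultaneously. Signals and moves are bit strings of prescribed, possibly zero, length. A one-stage game is a Bayesian game, with signals as types. A \emph{referee} is a randomized circuit or algorithm that computes the signals and payoffs. In our examples the winner gets $1$, the loser gets $-1$, and a draw gives both players $0$.

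\begin{definition}
A \emph{strategy} consists of a Boolean circuit of fan-in two for each stage in which the player moves. The circuit reads the player's signals so far and a uniformly random seed, which is the same in all stages. The \emph{size} of the strategy is its total number of gates, including inputs, constants, and outputs. A strategy is \emph{pure} if it uses no seed.
\end{definition}

``Size $s$'' means size at most $s$, and we consider only budgets at which each player has some strategy. Fixing the seed does not increase size. There are $2^{O(s\log s)}$ strategies of size $s$. If $k$ is a power of two, the uniform mixture of $k$ pure strategies of size $s$ has size $O(ks)$. When there is an oracle, circuits may contain oracle gates, each charged for its number of wires, and these facts remain true.

Given a set of allowed strategies for each player, an \emph{$\epsilon$-Nash equilibrium} ($\epsilon$-NE) is an allowed profile from which no allowed deviation gains more than $\epsilon$.

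\begin{definition}
A game has an \emph{$(S,s,\gamma)$-upset} if, against every strategy of size $S$ for either player, the other player has a pure strategy of size $s$ that wins with probability at least $1-\gamma$.
\end{definition}

\begin{lemma}\label{lem:none}
In a game with an $(S,s,\gamma)$-upset, every profile of strategies of size $S$ admits a pure deviation of size $s$ that gains at least $1-2\gamma$.
\end{lemma}
\begin{proof}
One of the players has expected payoff at most $0$, and can obtain at least $1-2\gamma$.
\end{proof}

The next lemma is the theorem of \cite{Alt,LY} applied to circuits. We include the proof because we reuse it.

\begin{lemma}\label{lem:LY}
For every game, every $s$, and every $0<\epsilon<1$, there is a profile of size $O(s^2\log s/\epsilon^2)$ from which no deviation of size $s$ gains more than $\epsilon$. Thus an $(S,s,1/3)$-upset requires $S=O(s^2\log s)$.
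\end{lemma}
\begin{proof}
Consider the matrix game whose rows and columns are the pure strategies of size $s$. Let $v$ be its value and $\mu_1,\mu_2$ optimal mixtures. Let $\sigma_i$ be the uniform mixture of $k=O(s\log s/\epsilon^2)$ independent samples from $\mu_i$. By Hoeffding's inequality and a union bound, for some choice of samples $\sigma_1$ secures at least $v-\epsilon/2$, and $\sigma_2$ concedes at most $v+\epsilon/2$, against all pure strategies of size $s$. The same then holds against mixtures of such strategies. In particular, the payoff of $(\sigma_1,\sigma_2)$ is within $\epsilon/2$ of $v$, and the first claim follows. For the second, take $\epsilon=1/4$ and apply Lemma~\ref{lem:none}.
\end{proof}

A uniformly random affine map over $\F$ has uniform, pairwise independent values. If $X$ is a sum of pairwise independent indicators with mean $\mu>0$, Chebyshev's inequality gives
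\begin{equation}\label{eq:cheb}
\Pr[X=0]\le 1/\mu \qquad\text{and}\qquad \Pr[X<\mu/2]\le 4/\mu.
\end{equation}

\section{Games With No Equilibrium Below a Quadratic Gap}

We need a large set of puzzle solutions such that a circuit cannot produce many more of them than it can store.

\begin{definition}\label{def:inc}
Let $m=m(n)$ be a polynomial. A family of sets $W_n\subseteq\{0,1\}^m$ is \emph{incompressible} if, for all sufficiently large $n$:
\begin{itemize}
\item $|W_n|\ge 2^n$;
\item for every integer $S\le 2^{n/5}$ and every circuit of size $S$ that maps random bits to a list of $m$-bit strings, the probability that $n^2S$ independent runs output more than $nS$ distinct elements of $W_n$ is at most $1/n$.
\end{itemize}
\end{definition}

The natural candidate is the set of solutions to a hash puzzle. The next lemma is a counting argument of a standard kind (compare \cite{BKP,Unruh}).

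\begin{lemma}\label{lem:inc}
Let $\mathcal O$ be a random oracle that maps $3n$-bit strings to $n$-bit strings, for every $n$. With probability $1$, the family $W_n=\mathcal O^{-1}(0^n)$ is incompressible, even for circuits with $\mathcal O$-gates. For circuits without an oracle, there is a computable incompressible family.
\end{lemma}
\begin{proof}
Let $n$ be large. Since $\E|W_n|=2^{2n}$, (\ref{eq:cheb}) shows that the first condition fails with probability at most $2^{-n}$.

Fix a circuit of size $S\le 2^{n/5}$. Run it $n^2S$ times and query $\mathcal O$ on each string that it outputs. This makes at most $n^2S^2\le 2^{n/2}$ queries in all. Given the past, each new query of length $3n$ lies in $W_n$ with probability $2^{-n}$. So the probability, over $\mathcal O$ and the runs, of finding $nS$ distinct elements is at most
\[
\bigl(2^{n/2}2^{-n}\bigr)^{nS}=2^{-n^2S/2}.
\]
By Markov's inequality, the circuit violates the second condition with probability at most $n2^{-n^2S/2}$ over $\mathcal O$. There are $2^{O(nS)}$ circuits of size $S$. Summing over circuits and over $S$ gives at most $2^{-n}$. The Borel--Cantelli lemma proves the first claim.

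It follows that for all large $n$, some subset of $\{0,1\}^{3n}$ satisfies both conditions for circuits without an oracle. The first such subset can be found by exhaustive search.
\end{proof}

Given an incompressible family, we define the \emph{hideout game} $G_n$. We encode strings of length at most $m$ by $m+1$ bits, and read malformed fields as fixed defaults.
\begin{enumerate}
\item Both players see independent random affine maps $h_1,\ldots,h_n:\F^m\to\F^n$. Each privately submits a \emph{level} $\ell\in\{0,\ldots,n\}$, a \emph{hideout} $u\in\{0,1\}^{\le m}$, and strings $w_1,\ldots,w_n\in\{0,1\}^m$. The submission is \emph{valid} if for every $j$, the string $w_j$ lies in $W_n$ and extends $u$, and $h_j(w_j)$ begins with $\ell$ zeros.
\item A random affine map $g:\F^{m+1}\to\F^{\lceil n/2\rceil}$ is drawn. Each player sees $g$ and its value on the opponent's hideout, and then guesses that hideout.
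\end{enumerate}
A player's score is the triple $(a,b,\ell)$, where $a\in\{0,1\}$ indicates a valid submission and $b\in\{0,1\}$ indicates a correct guess. The lexicographically larger score wins, and equal scores draw.

The first stage is the Goldwasser--Sipser test \cite{GS}, used to check that a player knows about $2^\ell$ extensions of $u$ in $W_n$. The game is symmetric, and its referee runs in polynomial time given membership tests for $W_n$.

\begin{theorem}\label{thm:main}
For every incompressible family there is a constant $c$ such that, for all sufficiently large $n$ and all $S\le 2^{n/5}$:
\begin{itemize}
\item[(a)] the hideout game $G_n$ has an $(S,\,n^c\sqrt S,\,4/n)$-upset;
\item[(b)] there is a single strategy of size $n^cS^2$ that wins with probability at least $1-5/n$ against every strategy of size $S$.
\end{itemize}
\end{theorem}

\begin{proof}
Fix a strategy $\sigma$ of size $S$, and let $K=nS(m+1)$.

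We first find a set $H\subseteq W_n$ with $|H|\le nS$ such that, with probability at least $1-2/n$, every element of $W_n$ among the strings $w_j$ submitted by $\sigma$ lies in $H$. Regard the descriptions of the maps $h_j$ as random input bits, and run the first stage of $\sigma$ independently $n^2S$ times. Choose a run $i$ uniformly at random, and let $H$ consist of the elements of $W_n$ output before run $i$. Call the outcome bad if $|H|>nS$ or if run $i$ outputs an element of $W_n\setminus H$. If all the runs together output at most $nS$ distinct elements of $W_n$, then at most $nS$ choices of $i$ are bad. So the outcome is bad with probability at most $1/n+1/n$. Fix $i$ and the earlier runs so that the conditional probability is at most $2/n$. As this is less than $1$, we have $|H|\le nS$, and $H$ is as required.

For $1\le\ell\le n$, let $U_\ell$ be the set of strings with at least $2^{\ell-1}$ extensions in $H$. Each element of $H$ has $m+1$ prefixes, so $|U_\ell|\le K/2^{\ell-1}$. We claim that
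\begin{equation}\label{eq:sound}
\Pr[\sigma\text{ is valid, has level at least }\ell\text{, and has its hideout outside }U_\ell]\le 2/n+K2^{-n}.
\end{equation}
Suppose that this event occurs and that all the submitted $w_j$ lie in $H$. Then the hideout $u$ is one of the at most $K$ prefixes of elements of $H$. Moreover, each $h_j$ maps some extension of $u$ in $H$ to a string that begins with $\ell$ zeros. For a fixed $u\notin U_\ell$, this has probability at most $1/2$ for each $j$, independently. A union bound over $u$ proves (\ref{eq:sound}).

We now describe the opponent's first move. Suppose that $1\le\ell\le n/4$. Let $N=n^22^\ell$, and let $B$ be the set of strings with at least $N$ extensions in $W_n$. The empty string is in $B$, and no string of length $m$ is. So each element of $W_n$ extends a string outside $B$ of the form $u0$ or $u1$ with $u\in B$. Hence $|B|\ge 2^n/(2N)$.

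For $u\in B$, let $\tau_u$ store $N$ extensions of $u$ in $W_n$. It announces level $\ell$ and hideout $u$, and for each $j$ submits the first stored string that passes the test for $h_j$, if there is one. This takes $N\cdot\poly(n)$ gates. By (\ref{eq:cheb}),
\begin{equation}\label{eq:valid}
\Pr[\tau_u\text{ is invalid}]\le n2^\ell/N=1/n.
\end{equation}
Once the maps $h_j$ and $g$ and the seed of $\sigma$ are fixed, the guess of $\sigma$ depends only on $g(u)$. So if $u$ is uniform in $B$,
\begin{equation}\label{eq:hide}
\Pr[\sigma\text{ guesses }u]\le 2^{\lceil n/2\rceil}/|B|\le 4n^22^{-n/4}.
\end{equation}

For (a), choose $\ell$ with $\sqrt K\le 2^\ell<2\sqrt K$. Then $\ell\le n/4$ and $|U_\ell|\le 2\sqrt K$. Let $\tau_u$ also store $U_\ell$, and guess the first element of $U_\ell$ that has the announced value under $g$. The map $g$ is independent of the hideout of $\sigma$. So the probability that this hideout is in $U_\ell$ and is guessed wrongly is at most $|U_\ell|2^{-n/2}$.

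Suppose that neither this event nor any of those in (\ref{eq:sound})--(\ref{eq:hide}) occurs. Then $\tau_u$ is valid and $\sigma$ guesses wrongly. If $\sigma$ is invalid or has level below $\ell$, it loses. Otherwise its hideout is in $U_\ell$, so $\tau_u$ guesses correctly and $\sigma$ loses again. For uniform $u\in B$, the excluded events have total probability $3/n+2^{-\Omega(n)}\le 4/n$, and some fixed $u$ does at least as well. The strategy $\tau_u$ is pure and has size $(N+|U_\ell|)\poly(n)=\sqrt S\cdot\poly(n)$.

For (b), choose $\ell$ with $2nS<2^\ell\le 4nS$. Again $\ell\le n/4$, and now $U_\ell$ is empty for every $\sigma$. Let $\tau_u$ make a fixed guess, so that it does not depend on $\sigma$. By (\ref{eq:sound})--(\ref{eq:hide}), a uniformly chosen $\tau_u$ beats each strategy of size $S$ with probability at least $1-4/n$. By Hoeffding's inequality and a union bound over these strategies, some uniform mixture of $O(n^2S\log S)$ of the $\tau_u$ beats each of them with probability at least $1-5/n$. Each $\tau_u$ has size $S\cdot\poly(n)$, so the mixture has size $S^2\cdot\poly(n)$.
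\end{proof}

\begin{corollary}
Let $n$ be sufficiently large, and restrict the players of the hideout game $G_n$ to sizes $S_1\le S_2$, where $S_1\le 2^{n/10}$. If $S_2\le S_1^2/n^{2c}$, there is no $\epsilon$-NE for any $\epsilon<1-8/n$. If $S_2\ge n^cS_1^2$, there is a $(10/n)$-NE.
\end{corollary}
\begin{proof}
For the first claim, apply Theorem~\ref{thm:main}(a) with $S=S_2$, and then Lemma~\ref{lem:none}. For the second, let player 2 use the strategy of Theorem~\ref{thm:main}(b) with $S=S_1$. Her expected payoff is at least $1-10/n$ whatever player 1 does, so neither player can gain more than $10/n$.
\end{proof}

Halpern, Pass, and Reichman \cite{HPR} mention bounding the number of states of a Turing machine as a possible way to restore equilibrium. Part (a) has a counterpart for such bounds. There are $2^{O(S\log S)}$ probabilistic machines with $S$ states, a fixed alphabet, and a fixed number of tapes (at least two). So the proof of Lemma~\ref{lem:inc} also gives a computable family that is incompressible for these machines, cut off after $2^n$ steps. The strategy $\tau_u$ only writes down two tables and scans them. In the resulting game, for every $S\le 2^{n/5}$, each machine with $S$ states and $2^n$ steps loses with probability at least $1-4/n$ to a deterministic machine with $\sqrt S\cdot\poly(n)$ states and steps.

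\section{Non-Existence From Worst-Case Hardness}

Without an oracle, the referee of the hideout game is efficient if the incompressible family is in P, which is a strong cryptographic assumption. Some assumption is unavoidable for referees that are much smaller than the players. A game with a referee of size $P$ can be solved in time $2^{O(P)}$ \cite{KMvS}. If $\mathrm{EXP}\subseteq\mathrm{P/poly}$, it therefore has a profile of size $\poly(P)$ from which no deviation gains more than $1/4$, and so an $(S,s,1/3)$-upset requires $S\le\poly(P)$. We now show that exponential worst-case hardness of NP suffices.

A \emph{search problem} is a family of circuits $V_m(x,w)$ of size $\poly(m)$, where $|x|=m$. An instance $x$ is \emph{solvable} if $V_m(x,w)=1$ for some $w$, and a circuit $C$ \emph{solves} $x$ if $V_m(x,C(x))=1$. The problem is \emph{$\alpha$-hard at length $m$} if every circuit that solves all solvable $m$-bit instances has at least $2^{\alpha m}$ gates.

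\begin{theorem}\label{thm:worst}
Fix a search problem and constants $0<\delta<\alpha\le 1$. Let $m$ be a sufficiently large length at which the problem is $\alpha$-hard. Then for at least $(\alpha-\delta)m-O(\log m)$ positive integers $L\le\alpha m$, there is a three-stage game with a referee of size $\poly(m)$ that has a
\[
\bigl(2^L/m^8,\ \ 2^{L/(1+\delta)}\poly(m),\ \ 13/m\bigr)\text{-upset}.
\]
In particular, for some $S=2^{\Theta(m)}$, a game with a referee of size $\polylog(S)$ has an upset with $s=S^{1/(1+\delta)}\polylog(S)$ and $\gamma=O(1/\log S)$.
\end{theorem}

\begin{proof}
We find a set of instances that splits into few slices, such that each slice is cheap to solve but solving many slices is expensive. One player will have to pick a slice that he can solve, and to do so unpredictably.

Let $c(j)$ be the maximum, over affine subspaces $A\subseteq\F^m$ of dimension $j$, of the least size of a circuit that solves all solvable instances in $A$. Take an integer $b$ with $D\log m\le b\le(\alpha-\delta)m$, where $D$ is a large constant. Let $J$ be the least $j$ with $c(j)\ge 2^{b+\delta j}$. It exists because $c(m)\ge 2^{\alpha m}$. Let $A$ be a subspace attaining $c(J)$, and set
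\[
L=b+\lfloor\delta J\rfloor,\qquad t=\lfloor L/(1+\delta)\rfloor,\qquad \eta=m^{-2},\qquad S'=2^L/m^6,\qquad S=2^L/m^8.
\]
Since $J$ is nondecreasing in $b$, different values of $b$ give different values of $L\le\alpha m$. So it suffices to construct a game for each $b$. By choosing $D$ large, we can make $2^t$ and $2^{L-t}$ exceed any fixed polynomial in $m$.

\medskip\noindent\emph{The slices.}
We first find a hard core, in the spirit of \cite{Imp,LY}. We claim that there is a nonempty set $R\subseteq A$ of solvable instances such that
\begin{equation}\label{eq:core}
\text{every circuit of size $S'$ solves fewer than $\eta^2|R|$ elements of $R$.}
\end{equation}
If not, we can repeatedly remove an $\eta^2$ fraction of the remaining solvable instances of $A$ with a circuit of size $S'$. None remain after $m^5$ rounds, since $2^m(1-m^{-4})^{m^5}<1$. Running all these circuits and checking their answers with $V_m$ takes $m^5(S'+\poly(m))<2^L\le c(J)$ gates, a contradiction.

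A table of size $|R|\poly(m)$ solves all of $R$. Hence $|R|\ge S'/\poly(m)\ge 4\cdot2^t/\eta$, and in particular $J\ge t$. Since $t\ge 1$, the minimality of $J$ gives
\begin{equation}\label{eq:cheap}
c(J-t)<2^{b+\delta(J-t)}\le 2^{L+1-\delta t}\le 4\cdot 2^{L/(1+\delta)}.
\end{equation}

For an affine map $h:\F^m\to\F^t$, let $A_u=A\cap h^{-1}(u)$ and $R_u=R\cap h^{-1}(u)$. Call $u$ \emph{thin} if $|R_u|<|R|/2^{t+1}$. For random $h$, each $u$ is thin with probability at most $\eta$, by (\ref{eq:cheb}). Fix $h$ with at most $\eta2^t$ thin values. The affine subspace $h(A)$ contains more than half of $\F^t$, so it is all of $\F^t$. Thus every slice $A_u$ is an affine subspace of dimension $J-t$.

\medskip\noindent\emph{The game.}
Let $k$ be the power of two with $m\le k<2m$. The players are a hider and a seeker.
\begin{enumerate}
\item The hider chooses $u\in\F^t$.
\item The referee puts $u$ at a uniformly random position $i^*$ in a list of $k$ strings. The other strings are independent and uniform in $\F^t$. The seeker sees the list, names a position, and submits a pair $(x_i,w_i)$ for each position $i$.
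\item The hider sees only $x_{i^*}$, and submits a string $w$.
\end{enumerate}
The seeker wins if she named $i^*$. She also wins if $x_{i^*}\in A_u$, $V_m(x_{i^*},w_{i^*})=1$, and $V_m(x_{i^*},w)=0$. Otherwise the hider wins. The referee needs only $V_m$, $A$, and $h$, and so has size $\poly(m)$. It does not need $R$.

\medskip\noindent\emph{Beating the seeker.}
Fix any strategy of the seeker. Suppose that the hider chooses $u$ uniformly and then uses a smallest circuit that solves all solvable instances in $A_u$. The list is independent of $i^*$, so he loses with probability $1/k$. Some fixed $u$ does at least as well. By (\ref{eq:cheap}), the resulting pure strategy has the required size.

\medskip\noindent\emph{Beating the hider.}
Fix a strategy of size $S$ for the hider, and let $u(r)$ be his choice on seed $r$. Call $r$ \emph{good} if his last circuit, with seed $r$, solves at least $\eta|R_{u(r)}|$ elements of $R_{u(r)}$. Let
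\[
U=\bigl\{u:\ \Pr\nolimits_r[u(r)=u\text{ and $r$ is good}]\ge\eta2^{-t}\bigr\}.
\]
We claim that $|U|\le 6\eta2^t$.

To prove this, we turn the hider into a single circuit for $R$. A seed may have up to $S$ bits, so we cannot afford to store a good seed for each $u$. We use pairwise independent seeds instead, as in \cite{CG}. Let $e=t+\lceil\log_2(2/\eta)\rceil=O(m)$, and let $\rho$ be a random affine map from $\F^e$ to seeds. For each $u\in U$, (\ref{eq:cheb}) shows that with probability at least $1/2$ there is an index $z_u\in\F^e$ such that $\rho(z_u)$ is good and leads to $u$. Fix $\rho$ so that such an index exists for at least half of $U$.

Consider the circuit that, on input $x$, computes $u=h(x)$, looks up $z_u$, and runs the hider's last circuit on $x$ with seed $\rho(z_u)$. Its size is $O(m^2+m2^t+mS)\le S'$. If $|U|>6\eta2^t$, then more than $2\eta2^t$ values of $u$ have an index and are not thin. For each of them, the circuit solves at least $\eta|R|/2^{t+1}$ elements of $R_u$. In total it solves more than $\eta^2|R|$ elements of $R$, contradicting (\ref{eq:core}). This proves the claim.

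The seeker stores a table with one row for each $u\in\F^t$. The row records whether $u\in U$. If $R_u$ is nonempty, it also holds a uniformly chosen element of $R_u$ and a witness for it. For each string in the list she submits the stored pair, and she names the first position whose string is in $U$, if there is one. Note that $R_{u(r)}$ is nonempty whenever $r$ is not good. So the hider can win only in one of three ways:
\begin{itemize}
\item his seed is not good, but he solves the stored instance (probability at most $\eta$);
\item his seed is good, but $u(r)\notin U$ (probability at most $2^t\cdot\eta2^{-t}=\eta$);
\item one of the other strings in the list is in $U$ (probability at most $6\eta k$).
\end{itemize}
The total is at most $2/m^2+12/m\le 13/m$, and some fixed table does at least as well. This pure strategy has size $2^t\poly(m)$, as required.

For the last statement of the theorem, take the largest $L$.
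\end{proof}

The hypothesis holds for some $\alpha>0$ and infinitely many $m$ if some language in NP needs circuits of size $2^{\Omega(m)}$ for infinitely many input lengths $m$. It also follows from the assumption of \cite{HPR}, taken against circuits. Suppose that circuits of size $2^{k/30}$ cannot invert a polynomial-time function $f_k$ on $k$-bit inputs. By a union bound over pairs, some linear map $g$ into $\F^{2k}$ is injective on the image of $f_k$. Let $V_{2k}(x,w)$ test whether $g(f_k(w))=x$. A circuit that solves this problem inverts $f_k$ with $\poly(k)$ extra gates. So the problem is $\alpha$-hard at all large even lengths, for every $\alpha<1/60$. With $\delta=1/61$ we obtain $s\le S^{0.99}$.

\section{Equilibrium With Respect to Action Length}

Both constructions let a player react to information about an earlier move of the opponent. If moves are short, this cannot be avoided.

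\begin{theorem}\label{thm:one}
\begin{itemize}
\item[(a)] If a one-stage game with $p$-bit actions has an $(S,s,1/3)$-upset, then $S=O(sp)$.
\item[(b)] For every sufficiently large even $p$ and every $d\ge 0$, there is a symmetric one-stage game with a common $d$-bit type and $p$-bit actions that has an $(S,s,0.01)$-upset with
\[
s=O\!\left(\frac{p\,2^d}{d+1}\right)\qquad\text{and}\qquad S=\Omega\!\left(\frac{p^2\,2^d}{d+\log p}\right).
\]
No bound is placed on the referee. In particular, $S=\Omega(sp)$ when $2^d\ge p$.
\end{itemize}
\end{theorem}

\begin{proof}
For (a), we show that $k=O(p/\epsilon^2)$ samples suffice in the proof of Lemma~\ref{lem:LY}. Let $\tau_1,\ldots,\tau_k$ be the samples from $\mu_1$. Let $X_j(x,a)\in[-1,1]$ be the expected payoff of $\tau_j$ against action $a$, conditioned on player 2 having type $x$. For each $x$, the maximal inequality for bounded variables gives
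\[
\E\max_a\Bigl(\E X_1(x,a)-\frac1k\sum_{j=1}^kX_j(x,a)\Bigr)\le\sqrt{2p/k}.
\]
Average over $x$, and fix samples for which the average of these maxima is at most $\sqrt{2p/k}\le\epsilon/2$. Their uniform mixture does at most $\epsilon/2$ worse than $\mu_1$ against every strategy of player 2. The argument for $\mu_2$ is the same, and the rest of the proof of Lemma~\ref{lem:LY} is unchanged.

For (b), let $q=p/2$. Following Erd\H{o}s \cite{Erdos}, fix a tournament on $\{0,1\}^q$ in which, for every set of at most $q/2$ vertices, some other vertex beats them all. A random tournament lacks this property with probability at most $2^{q^2/2}(1-2^{-q/2})^{2^q-q}<1$.

Let $F:\{0,1\}^d\times\{0,1\}^q\to\{0,1\}^q$ be a function, to be chosen below. The common type $x$ is uniform. An action is a pair $(u,y)$ of $q$-bit strings, and it is valid if $y=F(x,u)$. A valid action beats an invalid one. Two different valid actions are compared by the tournament on their first components. All other outcomes are draws.

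Fix a strategy $\sigma$, and let $\sigma_x(u,y)$ be the probability that it plays $(u,y)$ on type $x$. For uniformly random $F$, the variables
\[
Z_{x,u}=\min\bigl\{1,\ 2^{q/2}\sigma_x(u,F(x,u))\bigr\}
\]
are independent and lie in $[0,1]$. Their sum $Z$ has mean at most $2^{d-q/2}$. For $z=q2^d/400$ and large $q$, the Chernoff bound gives
\[
\Pr[Z\ge z]\le(3\,\E Z/z)^z\le 2^{-qz/2}=2^{-q^22^d/800}.
\]
For a suitable $S$ of the stated order, there are fewer than $2^{q^22^d/800}$ strategies of size $S$. Fix $F$ so that $Z<z$ for all of them.

For each such $\sigma$, we have $\sum_uZ_{x,u}<q/2$ for all but a $1/200$ fraction of the types $x$. At such a type, fewer than $q/2$ valid actions have probability at least $2^{-q/2}$. The other valid actions have total probability at most $q2^{-q/2}\le 1/200$. The opponent plays a valid action that beats all those of the first kind. This pure strategy wins with probability at least $0.99$. Each of its $p$ output bits is a function of $d$ bits, and so has a circuit of size $O(2^d/(d+1))$ \cite{Lup}.
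\end{proof}

With $d=0$, part (b) gives a normal-form game in which every sampler of size $\Omega(p^2/\log p)$, for a small enough constant, is beaten by a single $p$-bit action. So the exponent $1/2$ can be reached in one stage, but only with actions about as long as the smaller player's whole circuit. The same accounting, in which a dominating set of a tournament takes $p$ strings of $p$ bits, underlies the quadratic advice bound for P-selective sets \cite{Ko}; see \cite{Thakur} on the optimality of that bound.

\section{Conclusion}

A cap on circuit size need not stabilize a competition, and a large advantage in size need not protect a player. In the worst case, immunity to deviations of size $s$ costs about $s^2$ when there are two stages, and about $s$ times the action length when there is one. The coin tosses contribute little to this cost. Almost all of it goes to storing the alternatives among which they choose.

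Theorem~\ref{thm:worst} falls short of Theorem~\ref{thm:main} in three ways. Its exponent approaches $1/2$ only as $\alpha$ approaches $1$, its game depends on the budget, and its referee is chosen non-uniformly. We do not know whether a standard worst-case assumption yields one polynomial-time game with square-root upsets at all budgets in a wide range.

\end{document}
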